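# Exact Client Selection in Unreliable Wireless Networks: An Inversion Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) over unreliable uplinks, a client's weight in the global model differs from its selection probability. The FedCote method compensates by tuning the selection probabilities. It does so through a non-convex program of exponential size, and its convergence guarantee is approximate. We ask which weights selection can produce, and show that every weight vector is produced by exactly one selection distribution. This holds for any number $K$ of selected clients and for arbitrarily correlated or bursty links. For independent failures, we determine the sharp Lipschitz constant of the inverse map, prove that every stationary point of the FedCote program is a global minimum, and compute the inverse by a contraction. We also prove an exact conservation law linking weights, received models and retransmissions under any selection rule. Consequently, plain averaging converges without bias and with linear speed-up in $K$ times a harmonic mean of the success probabilities. If the selected clients must be distinct, exact correction can be impossible. For balanced data, we locate the largest feasible $K$ to within one client.

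## 1 Introduction

In FL, a server trains a model by repeatedly averaging updates from a few selected clients. At the wireless edge, some updates are lost. Clients with good links then dominate the average, and with heterogeneous data the training is drawn toward the wrong objective.

Wang, Ji, Zhou, Xiao and Chang [1] proposed to repair this by client selection alone, leaving the radio configuration and the aggregation rule untouched. Their central object is the vector $\bar\beta(s)$ of *effective appearance probabilities*. These are the expected aggregation weights when $K$ of the $N$ clients are drawn, with replacement, from a distribution $s$. Their method, FedCote, runs projected gradient descent on $s$ to match the label distribution induced by $\bar\beta(s)$ to the global one.

However, $\bar\beta$ is a polynomial map of degree $K$ in which all clients compete. Its range and injectivity are not examined in [1], although they decide whether the bias can be removed and whether gradient descent can get stuck. We therefore ask: **can the map from selection probabilities to effective appearance probabilities be inverted, and what does the inversion cost?**

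### 1.1 Related work

Most corrections for unequal participation change something other than selection. FedToe [2] allocates radio resources to equalize outage probabilities, while Salehi and Hossain [3] divide by the success probabilities during aggregation. FedAU [4] and the method of [5] estimate correction factors from the participation history. More recently, FedAuto [6] optimized aggregation weights with the help of server data, and FedSWE [7] rescaled local updates and postponed the broadcast. Several of these methods need no channel statistics, but each modifies the network, the aggregation or the local update.

For selection alone, the strongest guarantee we know is that of [1]. Its Corollary 2 discards a non-vanishing bias term on empirical grounds, and its optimization procedure has no proof of global optimality. Its formula for $\bar\beta$ sums over $\binom{N+K-1}{K}$ multisets, and its cheaper variant, FedCote-II, has no error bound.

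Related inversion problems appear in other fields. For $K=2$, $\bar\beta$ is a Volterra quadratic stochastic operator, and Ganikhodzhaev [8] proved that such operators are homeomorphisms. That case of Theorem 1 is therefore known. Mukhamedov and Saburov [9] gave a sufficient condition for bijectivity in higher degree, but it fails here already for $K=3$ (Section 6.1). Demand inversion [10], [11] recovers utilities from winning probabilities in a fixed field of competitors, whereas we recover the distribution from which the field is drawn.

We borrow several ideas. Examining the set of increased coordinates comes from substitutes arguments such as [10], and Corollary 1 is an instance of hidden convexity [12]. Given unbiased weights and a variance bound, the descent argument for Theorem 4 is standard; see [13]. Section 5.3 adapts debt-based scheduling [14] and a change of variables used for logit assortments [15].

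### 1.2 Contributions

1) **Invertibility:** For a class of protocols that includes correlated failures and over-selection, $\bar\beta$ is a homeomorphism of the simplex. Selection can thus remove the entire bias, without label information.

2) **Global optimality and computation:** In the model of [1], the inverse is Lipschitz with a sharp constant independent of $N$ and $K$. The FedCote program has no spurious stationary points, and a linearly convergent iteration solves it without enumerating cohorts.

3) **A conservation law:** The expected weights fix an exact trade-off between received models and retransmissions. This yields a bias-free convergence bound with linear speed-up.

4) **The role of replacement:** With distinct clients, unbiasedness limits $K$. For balanced data, a rule that does not know the channels comes within one client of this limit.

**Synopsis:** Section 2 gives the model, and Table 1 collects its notation. Section 3 establishes invertibility, and Section 4 computes the inverse. Section 5 quantifies the cost of unbiased selection. Section 6 gives examples, and Section 7 concludes.

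**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $\Delta$; $x(U)$ | Probability simplex in $\mathbb R^N$; $\sum_{i\in U}x_i$ |
| $p$, $s$, $\pi$ | Data weights, selection probabilities, target weights |
| $\epsilon_i$, $q_i=1-\epsilon_i$ | Failure and success probabilities of client $i$ |
| $\rho$, $\Lambda$ | $q_{\max}/q_{\min}$ and $\min\{K,\rho\}$ |
| $h(\pi)$ | $\sum_i \pi_i/q_i$ |
| $\tau$, $M$ | Upload attempts and received models in one round |

## 2 FL over Unreliable Uplinks

### 2.1 Training Procedure

Let $N,K\ge2$, and assume $p_i>0$ and $q_i>0$ for all $i$. The objective is $F=\sum_ip_iF_i$. Following [1, Algorithm 1], round $r$ has four steps.

1) **Selection:** The server fills $K$ slots by independent draws from $s\in\Delta$. The result is a *cohort* $S=(i_1,\dots,i_K)$.

2) **Local training:** Each selected client takes $E$ gradient steps of size $\gamma$ on $F_i$, starting from $\bar{\mathbf w}_{r-1}$.

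3) **Upload:** In each attempt, slot $k$ succeeds with probability $q_{i_k}$, independently across slots and attempts. The round ends at the first attempt $\tau$ with a success, and $M\ge1$ slots succeed in that attempt.

4) **Aggregation:** The new model $\bar{\mathbf w}_r$ is the plain mean of the $M$ received models.

We call this the *retransmission protocol*. As in [1, Proposition 2], two slots holding the same client fail independently.

Let $\beta_i(S)$ be the expected total weight of the slots holding client $i$. Then

$$\bar\beta(s)=\sum_{S\in[N]^K}s_{i_1}\cdots s_{i_K}\,\beta(S).\tag{1}$$

Given local label proportions $\alpha_{i,c}$ and global proportions $\alpha_{g,c}=\sum_ip_i\alpha_{i,c}>0$, the FedCote program is

$$\min_{s\in\Delta}\ \sum_c\frac{\big(\alpha_{g,c}-\sum_i\bar\beta_i(s)\alpha_{i,c}\big)^2}{\alpha_{g,c}}.\tag{2}$$

### 2.2 Monotone Protocols

More generally, a *protocol* is any map $\beta:[N]^K\to\Delta$ such that $\beta(S)$ is supported on the clients in $S$. We define $\bar\beta$ by (1).

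**Definition 1.** A protocol is *monotone* if, for every $U\subseteq[N]$, replacing one entry of $S$ that lies outside $U$ by a client in $U$ never decreases $\beta(S)(U)$.

**Proposition 1.** *Suppose client $i$, if placed in slot $k$, delivers at a finite random time $D_{i,k}$. The array $(D_{i,k})$ may have any joint law, provided it is independent of the selection. Both of the following rules are monotone:*

*(i) Average the models that arrive at the earliest time, equally or in proportion to fixed positive client coefficients.*

*(ii) Average the first $K'<K$ arrivals equally, breaking ties uniformly at random.*

*Proof:* See Appendix A. ∎

Rule (i) includes the retransmission protocol. It also covers bursty links, common outages, and duplicate slots that share one link. Rule (ii) is the over-selection used against stragglers [16].

## 3 Which Weights Can Selection Produce?

### 3.1 Invertibility

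**Theorem 1.** *For every monotone protocol, $\bar\beta:\Delta\to\Delta$ is a homeomorphism, and*

$$\tfrac12\|\bar\beta(s)-\bar\beta(s')\|_1\ge\big(\tfrac12\|s-s'\|_1\big)^K.\tag{3}$$

*In particular, exactly one $s\in\Delta$ satisfies $\bar\beta(s)=p$.*

*Proof:* See Appendix A. ∎

Theorem 1 has three consequences.

- First, the optimal value of (2) is zero, however unequal the links are.
- Second, the choice $s=\bar\beta^{-1}(p)$ cancels both non-vanishing terms in [1, Theorem 1], including the feature-related term that FedCote leaves in place.
- Third, every local minimum of (2) is global, because the objective is convex in $\bar\beta$ and a homeomorphism preserves local minima.

### 3.2 Conditioning and Optimization Landscape

For general protocols, (3) cannot be improved: if $N=2$ and client 2 always arrives first, then $\bar\beta_1(s)=s_1^K$. The retransmission protocol is much better conditioned. Except in Sections 4.3 and 6.3, we consider only this protocol from now on.

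**Theorem 2.** *For all $s,s'\in\Delta$,*

$$\rho^{-1}\|s-s'\|_1\le\|\bar\beta(s)-\bar\beta(s')\|_1\le\Lambda\|s-s'\|_1.\tag{4}$$

*The constant $\rho^{-1}$ is best possible for every $K$ and $\rho$. Moreover, for each $\pi\in\Delta$, the map*

$$\Psi(s)=s+\big(\pi-\bar\beta(s)\big)/\Lambda\tag{5}$$

*sends $\Delta$ into itself and is an $\ell_1$ contraction with factor $1-1/(\rho\Lambda)$.*

*Proof:* See Appendix C. ∎

This also excludes saddle points, including those on the boundary of the simplex.

**Corollary 1.** *Let $f$ be convex and differentiable, and let $g=f\circ\bar\beta$. For every $s\in\Delta$,*

$$g(s)-\min_\Delta g\le\rho\Big(\max_{i:\,s_i>0}\partial_ig(s)-\min_i\partial_ig(s)\Big).\tag{6}$$

*Hence every Karush–Kuhn–Tucker point of (2) is a global minimum.*

*Proof:* See Appendix C. ∎

**Remark 1.** FedCote excludes clients whose failure probability exceeds a threshold. Theorem 2 and Corollary 1 then apply to the remaining clients. The restricted program is solved by minimizing a convex quadratic over their weights $\pi$ and computing $\bar\beta^{-1}(\pi)$.

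## 4 Exact Client Selection

### 4.1 Proposed Algorithm

To use (5), we need to evaluate $\bar\beta$ without enumerating cohorts. Put $m_0=1$ and $m_t=\sum_js_j\epsilon_j^t$, with the convention $0^0=1$.

**Proposition 2.** *The effective appearance probabilities satisfy*

$$\bar\beta_i(s)=s_iq_i\sum_{t\ge0}\epsilon_i^t\sum_{k=0}^{K-1}m_t^k\,m_{t+1}^{K-1-k}.\tag{7}$$

*Summed over $i$, the terms with $t\ge n$ have total mass $m_n^K$.*

*Proof:* See Appendix D. ∎

> **Algorithm 1: Inverse selection**
>
> **Input:** success probabilities $q$, target $\pi$, accuracy $\delta\in(0,1)$.
>
> 1. Set $s=\pi$, $n=\lceil\ln(4\rho/\delta)/(Kq_{\min})\rceil$ and $I=\lceil\rho\Lambda\ln(4/\delta)\rceil$.
> 2. Repeat $I$ times:
>    - Compute $\hat\beta$ from the terms $t<n$ of (7).
>    - Set $s\leftarrow s+\big((1-m_n^K)\pi-\hat\beta\big)/\Lambda$.
>
> **Output:** $s$.

**Corollary 2.** *All iterates of Algorithm 1 lie in $\Delta$. The output satisfies $\|s-\bar\beta^{-1}(\pi)\|_1\le\delta$ and is computed in $O(In(N+K))$ arithmetic operations.*

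*Proof:* See Appendix D. ∎

The cost is linear in $N$ and polynomial in $K$, $1/q_{\min}$ and $\ln(1/\delta)$. No projection is needed.

### 4.2 Large Cohorts

Write $s^{(K)}=\bar\beta^{-1}(\pi)$ for the solution with $K$ slots, and let $s_i^\infty=\pi_i/(q_ih(\pi))$.

**Proposition 3.** *We have*

$$\|\bar\beta(s^\infty)-\pi\|_1\le2\Big(1-\frac1{h(\pi)}\Big)^K,\qquad\|s^{(K)}-s^\infty\|_1\le2\rho\Big(1-\frac1{h(\pi)}\Big)^K.$$

*Proof:* See Appendix D. ∎

For a fixed target, solving with $K_{\rm apx}<K$ slots, as FedCote-II does, therefore moves the solution by at most $4\rho\,e^{-K_{\rm apx}/h(\pi)}$.

The proof also shows that $s^\infty$ would be exact if the server drew a new cohort after each total failure. That change of protocol would require a new broadcast and new local training each time.

### 4.3 Dependent Failures

The same iteration works beyond independent links, whenever $\bar\beta$ can be evaluated.

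**Proposition 4.** *Let $\Psi_K(s)=s+(\pi-\bar\beta(s))/K$ and $\delta\in(0,1)$.*

*(a) For any monotone protocol, put $\lambda=\delta/(4K)$ and iterate $s\leftarrow(1-\lambda)\Psi_K(s)+\lambda\pi$ from any point of $\Delta$. After $\lceil\lambda^{-1}\ln\lambda^{-1}\rceil$ steps, $\|\bar\beta(s)-\pi\|_1\le\delta$.*

*(b) Consider rule (i) of Proposition 1 with equal coefficients and delivery times in $\{1,2,\dots\}$. If $\Pr(D_{i,k}=D_{j,k}=1)\ge\kappa>0$ for all $i,j,k$, then $\Psi_K$ is an $\ell_1$ contraction of $\Delta$ with factor $1-\kappa/K$.*

*Proof:* See Appendix D. ∎

The number of steps in (a) depends on neither $N$ nor the channel.

## 5 The Price of Unbiased Selection

### 5.1 A Conservation Law

Giving more weight to weak links must cost either received models or time. The next theorem makes this trade-off exact.

**Theorem 3.** *Let the cohort have any distribution on $[N]^K$, and let $\pi=\mathbb E[\beta(S)]$. Then*

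$$\sum_{i=1}^N\frac{\pi_i}{1-\epsilon_i}=(K+1)\,\mathbb E\Big[\frac1{M+1}\Big]+K\,\mathbb E[\tau-1].\tag{8}$$

*Consequently,*

$$\frac{h(\pi)}K-\frac{\epsilon_{\max}^K}{1-\epsilon_{\max}^K}\le\mathbb E\Big[\frac1M\Big]\le\frac{2h(\pi)}{K+1}.\tag{9}$$

*Proof:* See Appendix B. ∎

Averaging multiplies the variance of independent per-slot noise by $\mathbb E[1/M]$. By (9), every unbiased selection rule therefore averages about $K/h(p)$ models, up to a factor of two and the displayed exponential term. This includes stratified, clustered and history-dependent rules. The quantity $1/h(p)$ is the $p$-weighted harmonic mean of the success probabilities.

### 5.2 Convergence Rate

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $\mathcal F=F(\bar{\mathbf w}_0)-\inf F<\infty$.

**Assumption 2.** $\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|\le V$ for all $i$ and $\mathbf w$.

**Theorem 4.** *Under Assumptions 1 and 2, run the procedure of Section 2.1 with $s=\bar\beta^{-1}(p)$ and $\eta=\gamma E\le1/(8L)$. Then*

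$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar{\mathbf w}_{r-1})\|^2\le\frac{2\mathcal F}{\eta R}+\frac{6\eta LV^2h(p)}K+6\eta^2L^2V^2.\tag{10}$$

*For a suitable $\eta$, the right-hand side is*

$$O\bigg(V\sqrt{\frac{L\mathcal F\,h(p)}{KR}}+\Big(\frac{L\mathcal FV}R\Big)^{2/3}+\frac{L\mathcal F}R\bigg).$$

*Proof:* See Appendix E. ∎

This is the bound that the same analysis gives for a reliable network with $K/h(p)$ clients per round.

For comparison, [1, Theorem 1] contains a non-vanishing bias and a heterogeneity term of order $(REK)^{-1/4}$. Its hypotheses imply $EK\le R^{1/3}$, so that term is at least of order $R^{-1/3}$ for every admissible $K$. We do not claim that (10) is optimal among algorithms that reweight or store updates.

### 5.3 Selection without Replacement

Sampling with replacement lets a weak client occupy several slots. Suppose instead that every cohort consists of exactly $K\le N$ distinct clients. We call $K$ *feasible* if some distribution over such cohorts has $\mathbb E[\beta(S)]=p$.

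The *least-served rule* records the total aggregation weight that each client has received, divides it by $p_i$, and selects the $K$ clients with the smallest values. It does not use the failure probabilities.

**Theorem 5.** *(a) If $K$ is feasible, then*

$$K+1\le q_i\Big(\frac{h(p)}{p_i}+\frac1{q_{\min}}\Big)\quad\text{for all }i.$$

*(b) Conversely, $K$ is feasible if*

$$K+1\le q_i\Big(\frac{h(p)}{p_i}+\frac1{q_{\max}}\Big)\quad\text{for all }i.$$

*Under this condition, the weights $\hat p$ realized by the least-served rule, averaged over $R$ rounds, satisfy*

$$\mathbb E\sum_i\frac{(\hat p_i-p_i)^2}{p_i}\le\frac{\rho}{R\,p_{\min}}.$$

*Proof:* See Appendix F. ∎

For balanced data, the weakest client determines both conditions, which gives the following.

**Corollary 3.** *Let $p_i=1/N$ and $K_0=\sum_j(1-\epsilon_{\max})/(1-\epsilon_j)$. Every $K\le K_0-1+1/\rho$ is feasible, and no $K>K_0$ is feasible.*

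Adaptivity does not avoid this limit. The expected time-averaged weights of any rule lie in the convex hull of the vectors $\beta(S)$. When $K$ is infeasible, this closed set has positive distance from $p$.

## 6 Worked Examples

The examples below are direct calculations. We report no training experiments.

### 6.1 Two Clients

Take $N=K=2$, $q=(1/2,1)$ and $p=(1/2,1/2)$, with a different class on each client. For $s=(x,1-x)$, we have $\bar\beta_1=(x+x^2)/2$. The objective in (2) is $(x^2+x-1)^2$, which is non-convex near $x=0$. Its only zero in $[0,1]$ is $(\sqrt5-1)/2$. Inverse-probability selection uses $x=2/3$ and overcorrects to $\bar\beta_1=5/9$.

Now take $K=3$ and write $\bar\beta_i(s)=s_i(1+\phi_i(s))$. The condition of [9] is $\langle s,\phi(s')\rangle+\langle s',\phi(s)\rangle\le0$. At the two vertices, the left-hand side equals $-1/2+3/4>0$.

### 6.2 Twenty Clients

The main experiments of [1] use $N=20$ and $K=10$, and admit only clients with $q_i\ge0.15$. The formula for $\bar\beta$ in [1] then ranges over $20{,}030{,}010$ multisets. Algorithm 1 reaches accuracy $10^{-6}$ in at most 676 updates, each using at most 12 values of $t$.

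Suppose the data are balanced, five clients have $q_i=1/4$, and fifteen have $q_i=1$. With replacement, $K=10$ is exactly correctable and $K/h(p)=40/7$. Without replacement, $K_0=8.75$ and $\rho=4$, so the feasible cohort sizes are exactly $K\le8$.

### 6.3 Interference

Monotonicity cannot simply be dropped. Let $N=2$ and $K=4$, and suppose that slots holding client 1 collide with one another. Give client 1 all the weight when it holds one slot or all four, and none otherwise. Then

$$\bar\beta_1(x)=4x(1-x)^3+x^4.$$

Its values at $x=0,\,1/4,\,1/2$ are $0$, $109/256$ and $80/256$, and it is at most $31/64$ on $[0,1/2]$. It thus has an interior local maximum below $1/2$. So $\bar\beta$ is not injective, and with the data of Section 6.1, program (2) has a non-global local minimum.

## 7 Conclusion

Under any monotone protocol, transmission failures only reparametrize the simplex of aggregation weights, so selection with replacement can undo them exactly. For independent failures, the inverse is well conditioned and inexpensive to compute, and identity (8) fixes the cost of using it.

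Three questions remain open. The first is whether the running time can be made polynomial in $\ln(1/q_{\min})$. The second is how to close the gap in Theorem 5, which can exceed one client for unbalanced data. The third is which interference models remain invertible.

## References

[1] Y. Wang, W. Ji, J. Zhou, F. Xiao, and T.-H. Chang, "Robust federated learning in unreliable wireless networks: A client selection approach," *IEEE Trans. Mobile Comput.*; arXiv:2502.17260.

[2] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," *IEEE J. Sel. Areas Commun.*, 2022.

[3] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," *IEEE Trans. Commun.*, 2021.

[4] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," *ICLR*, 2024.

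[5] Z. Sun et al., "Debiasing federated learning with correlated client participation," arXiv:2410.01209.

[6] Y. Wang et al., "Robust federated fine-tuning in heterogeneous networks with unreliable connections: An aggregation view," arXiv:2512.22035.

[7] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," *J. Mach. Learn. Res.*, 2026; arXiv:2609.04763.

[8] R. N. Ganikhodzhaev, "Quadratic stochastic operators, Lyapunov functions and tournaments," *Sb. Math.*, 1993.

[9] F. Mukhamedov and M. Saburov, "On infinite dimensional Volterra type operators," arXiv:0902.4502.

[10] S. Berry, A. Gandhi, and P. Haile, "Connected substitutes and invertibility of demand," *Econometrica*, 2013.

[11] P. Cotton, "Scalable inversion of contests with correlated performances, including softmax and multinomial probit," arXiv:2609.01133.

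[12] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[13] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," *NeurIPS*, 2022.

[14] I.-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

[15] X. Deng, H. Li, and C. Liu, "Cardinality-constrained randomized assortments with balanced market share," arXiv:2609.35802.

[16] K. Bonawitz et al., "Towards federated learning at scale: System design," *MLSys*, 2019.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Fix the delivery times and a tie-breaking order of the slots. Leave empty the slot that is to be changed. Both rules remain defined, and we let $a$ be the total weight of $U$ in this smaller cohort.

Under either rule, filling the empty slot cannot increase the weight of another slot. Filling it with a client outside $U$ therefore leaves $U$ with weight at most $a$. Filling it with a client in $U$ leaves the complement with weight at most $1-a$, so $U$ has weight at least $a$. Taking expectations proves monotonicity. ∎

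### A.2 Proof of Theorem 1

Let $\delta=\frac12\|s-s'\|_1>0$ and $U=\{i:s_i'>s_i\}$. Couple two cohorts $S$ and $S'$, independently across slots, as follows.

- With probability $1-\delta$, both receive the same client, drawn from $\min(s,s')/(1-\delta)$.
- With probability $\delta$, $S$ receives a client drawn from $(s-s')_+/\delta$, and $S'$ receives one drawn from $(s'-s)_+/\delta$.

The entries of $S$ and $S'$ have laws $s$ and $s'$. Every changed slot replaces a client outside $U$ by one inside $U$. Applying monotonicity one slot at a time gives $\beta(S')(U)\ge\beta(S)(U)$.

With probability $\delta^K$ all slots change, and the difference is then one. Hence $\bar\beta(s')(U)-\bar\beta(s)(U)\ge\delta^K$. This proves (3) and injectivity.

Next, $\bar\beta_i(s)\le\Pr(i\in S)\le Ks_i$. For any $\pi\in\Delta$, the continuous map $s\mapsto s+(\pi-\bar\beta(s))/K$ therefore sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point, at which $\bar\beta(s)=\pi$. Finally, a continuous bijection of a compact metric space is a homeomorphism. ∎

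## Appendix B: Proof of Theorem 3 and Bounds on Slot Weights

### B.1 Proof of Theorem 3

Fix a cohort $S$. Let $a_k=q_{i_k}$, and let $b_k$ be the expected weight of slot $k$, so that $h(\beta(S))=\sum_kb_k/a_k$. Define

$$P(x)=\prod_{k=1}^K(1-a_kx),\qquad v=1-P(1).$$

Let $P_k$ and $P_{kl}$ be this product with the indicated factors omitted, and put $\omega_k=\int_0^1P_k$.

If $Y$ counts the successes in one attempt, then $P(x)=\mathbb E(1-x)^Y$, and hence $\int_0^1P=\mathbb E[1/(Y+1)]$. Applied to the slots other than $k$, the same identity shows that $\omega_k$ is the expected weight of slot $k$ given that it succeeds. The final attempt is distributed as one attempt conditioned on $Y\ge1$. Therefore

$$b_k=\frac{a_k\omega_k}v,\qquad\int_0^1P=P(1)+v\,\mathbb E\Big[\frac1{M+1}\Big],\qquad\mathbb E[\tau-1]=\frac{P(1)}v.\tag{11}$$

Since $P_k=P+a_kxP_k$, we have $\sum_kP_k=KP-xP'$. Integration by parts gives

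$$\sum_k\omega_k=(K+1)\int_0^1P-P(1).$$

Dividing by $v$ and using (11) proves (8) for the fixed cohort. Since $h$ is linear, averaging over $S$ proves (8) in general.

For $1\le M\le K$, we have $1/M\le2/(M+1)$ and $(K+1)/(M+1)\le K/M$. Together with $P(1)\le\epsilon_{\max}^K$, these inequalities give (9). ∎

### B.2 Bounds on Slot Weights

**Lemma 1.** *For every cohort $S$ and slot $k$,*

$$\Big(K+1-\frac{a_k}{q_{\min}}\Big)\frac{b_k}{a_k}\le h(\beta(S))\le\Big(K+1-\frac{a_k}{q_{\max}}\Big)\frac{b_k}{a_k},\tag{12}$$

$$\rho^{-1}\le Kb_k\le\Lambda.\tag{13}$$

*Proof:* For $l\ne k$, put $c_l=a_l\int_0^1xP_{kl}\ge0$. Then

$$\omega_l-\omega_k=(a_l-a_k)\int_0^1xP_{kl}=\Big(1-\frac{a_k}{a_l}\Big)c_l,$$

$$\sum_{l\ne k}c_l=-\int_0^1xP_k'=\omega_k-P_k(1)\le\omega_k.$$

Each factor $1-a_k/a_l$ lies between $1-a_k/q_{\min}\le0$ and $1-a_k/q_{\max}\ge0$. Thus

$$\Big(1-\frac{a_k}{q_{\min}}\Big)\omega_k\le\sum_l\omega_l-K\omega_k\le\Big(1-\frac{a_k}{q_{\max}}\Big)\omega_k.$$

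Dividing by $v$ gives (12).

Because $\sum_lb_l=1$, we also have

$$\frac{1-b_k}{q_{\max}}\le h(\beta(S))-\frac{b_k}{a_k}\le\frac{1-b_k}{q_{\min}}.$$

Combining these bounds with (12) yields $a_k/q_{\max}\le Kb_k\le a_k/q_{\min}$. Since $b_k\le1$, (13) follows. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### C.1 A Contraction Criterion

For $s\in\Delta$ and clients $u\ne d$, let $z$ be the derivative of $\bar\beta$ at $s$ in the direction $e_u-e_d$. By (1),

$$z=\sum_{k=1}^K\mathbb E\big[\beta(S^{k\leftarrow u})-\beta(S^{k\leftarrow d})\big],\tag{14}$$

where $S$ is drawn from $s$ and $S^{k\leftarrow i}$ has client $i$ in slot $k$. The coordinates of $z$ sum to zero. Call a set $U$ *separating* if $u\in U$ and $d\notin U$.

**Lemma 2.** *Let $0\le\kappa\le\ell$ with $\ell>0$. Suppose that a protocol satisfies $\kappa\le z(U)\le\ell$ for all $s$, all $u\ne d$ and all separating $U$. Then $\Psi_\ell(s)=s+(\pi-\bar\beta(s))/\ell$ maps $\Delta$ into itself and is $(1-\kappa/\ell)$-Lipschitz in $\ell_1$. Moreover,*

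$$\kappa\|s-s'\|_1\le\|\bar\beta(s)-\bar\beta(s')\|_1\le\ell\|s-s'\|_1.$$

*Proof:* The sets $\{u\}$ and $[N]\setminus\{d\}$ are separating, so $z_u$ and $-z_d$ lie in $[0,\ell]$. Moving all the mass $s_u$ to $d$ reduces $\bar\beta_u$ to zero, at rate at most $\ell$. Hence $\bar\beta_u(s)\le\ell s_u$, and $\Psi_\ell(s)\in\Delta$.

A zero-sum vector $x$ with $x_u\ge0\ge x_d$ satisfies $\|x\|_1=2\max_Ux(U)$, where the maximum is over separating sets. This applies to both $z$ and $e_u-e_d-z/\ell$, and gives

$$\|z\|_1\le2\ell,\qquad\|e_u-e_d-z/\ell\|_1\le2(1-\kappa/\ell).$$

Every zero-sum vector $x$ is a nonnegative combination of vectors $e_u-e_d$ with total coefficient $\|x\|_1/2$. Integrating the derivatives along the segment from $s$ to $s'$ therefore proves both Lipschitz upper bounds. Finally,

$$\frac{\|\bar\beta(s)-\bar\beta(s')\|_1}{\ell}\ge\|s-s'\|_1-\|\Psi_\ell(s)-\Psi_\ell(s')\|_1\ge\frac\kappa\ell\|s-s'\|_1.\qquad∎$$

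### C.2 Proof of Theorem 2

Consider first rule (i) of Proposition 1 with equal coefficients. Give each slot an independent uniform label, and order the slots by delivery time and then by label. Given the times, the probability that a slot comes first equals its aggregation weight.

Let $Z_k$ be the client that comes first among the slots other than $k$. Let $W_{k,i}$ be the event that client $i$, placed in slot $k$, comes first overall. The first client of $S^{k\leftarrow i}$ is $i$ on $W_{k,i}$, and is $Z_k$ otherwise. For separating $U$, (14) therefore becomes

$$z(U)=\sum_{k=1}^K\big[\Pr(W_{k,u},\,Z_k\notin U)+\Pr(W_{k,d},\,Z_k\in U)\big].\tag{15}$$

Realize the retransmission protocol by $D_{i,k}=\min\{t\ge1:X_{k,t}\le q_i\}$, where the $X_{k,t}$ are independent and uniform on $[0,1]$. Then one of the events $W_{k,u}$ and $W_{k,d}$ contains the other. The $k$-th summand in (15) thus lies between $\Pr(W_{k,u})$ and $\Pr(W_{k,d})$.

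Each of these probabilities is an average of expected slot weights. By (13), $\rho^{-1}\le z(U)\le\Lambda$. Lemma 2 now gives (4) and the claims about $\Psi$.

For sharpness, take $N=2$, $q=(1/\rho,1)$ and $s=(x,1-x)$. Client 1 holds exactly one slot with probability $Kx+O(x^2)$, and its expected weight is then $1/(\rho K)$. Hence $\bar\beta_1=x/\rho+O(x^2)$ as $x\to0$. ∎

### C.3 Proof of Corollary 1

Let $\pi^\star$ minimize $f$ on $\Delta$. By surjectivity, $f(\pi^\star)=\min g$. For $t\in(0,1]$, put

$$s(t)=\bar\beta^{-1}\big((1-t)\bar\beta(s)+t\pi^\star\big).$$

By (4), $\|s(t)-s\|_1\le2\rho t$.

Let $\Gamma\ge0$ denote the difference of partial derivatives in (6). The vector $s-s(t)$ sums to zero and is positive only where $s_i>0$. Thus $\langle\nabla g(s),s-s(t)\rangle\le\rho t\Gamma$. By convexity of $f$,

$$t\big(g(s)-\min g\big)\le g(s)-g(s(t))\le\rho t\Gamma+o(t).$$

Dividing by $t$ and letting $t\to0$ proves (6). The Karush–Kuhn–Tucker conditions on $\Delta$ state precisely that $\Gamma=0$. ∎

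## Appendix D: Proofs for Section 4

### D.1 Proof of Proposition 2

The pairs (client, delivery time) are independent across slots. The pair $(i,t+1)$ has probability $s_iq_i\epsilon_i^t$, and a slot's time exceeds $t$ with probability $m_t$. Hence

$$\theta_t:=\Pr(\tau=t+1)=m_t^K-m_{t+1}^K.$$

Condition on all $K$ delivery times, with $\tau=t+1$. The clients in the $M$ received slots are then independent, with common law

$$\nu_{t,i}=\frac{s_iq_i\epsilon_i^t}{m_t-m_{t+1}}.\tag{16}$$

Indices with $m_t=m_{t+1}$ have probability zero and contribute nothing to (7). Thus $\bar\beta(s)=\sum_t\theta_t\nu_t$, which is (7), and $\sum_{t\ge n}\theta_t=m_n^K$. ∎

### D.2 Proof of Corollary 2

The vector $\hat\beta$ has mass $1-m_n^K$, and $\hat\beta_i\le\bar\beta_i(s)\le\Lambda s_i$. Each update therefore stays in $\Delta$. In $\ell_1$, it differs from $\Psi(s)$ by at most $2m_n^K/\Lambda\le2e^{-nKq_{\min}}/\Lambda$.

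By Theorem 2 and a geometric sum, the final error is at most

$$2e^{-I/(\rho\Lambda)}+2\rho\,e^{-nKq_{\min}}\le\delta.$$

Each value of $t$ in (7) costs $O(N+K)$ operations for all clients together. ∎

### D.3 Proof of Proposition 3

At $s=s^\infty$, we have $m_1=1-1/h(\pi)$ and $\nu_0=\pi$. Hence

$$\|\bar\beta(s^\infty)-\pi\|_1\le\sum_{t\ge1}\theta_t\|\nu_t-\pi\|_1\le2m_1^K.$$

The second claim follows from (4). ∎

### D.4 Proof of Proposition 4

For a monotone protocol, each summand of (14) assigns a value in $[0,1]$ to every separating set. By Lemma 2 with $\kappa=0$ and $\ell=K$, the map $\Psi_K$ is a nonexpansive self-map of $\Delta$.

The iterates in (a) therefore satisfy $\|s^{j+1}-s^j\|_1\le2(1-\lambda)^j$. Also, $\|s^{j+1}-\Psi_K(s^j)\|_1\le2\lambda$. Thus

$$\|\bar\beta(s^j)-\pi\|_1=K\|\Psi_K(s^j)-s^j\|_1\le2K(\lambda+e^{-\lambda j}),$$

which is at most $\delta$ for the stated number of steps.

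For (b), suppose that $D_{u,k}=D_{d,k}=1$ and that slot $k$ has the smallest label. This event has probability at least $\kappa/K$ and implies both $W_{k,u}$ and $W_{k,d}$. By (15), $z(U)\ge\kappa$, and Lemma 2 applies with $\ell=K$. ∎

## Appendix E: Proof of Theorem 4

Condition on $\mathbf w=\bar{\mathbf w}_{r-1}$, and write $\mathbf g=\nabla F(\mathbf w)$. Let $\zeta$ be the mean of $\nabla F_i(\mathbf w)-\mathbf g$ over the received slots. Since $\bar\beta(s)=p$, we have $\mathbb E\zeta=0$.

### E.1 Variance of the Aggregate

With $\nu_t$ as in (16), put $\mu_t=\sum_i\nu_{t,i}(\nabla F_i(\mathbf w)-\mathbf g)$, so that $\|\mu_t\|\le V$. The conditional independence in Appendix D.1 gives

$$\mathbb E\|\zeta\|^2\le V^2\,\mathbb E[1/M]+\sum_t\theta_t\|\mu_t\|^2.$$

Because $\sum_t\theta_t\mu_t=0$, we have $\theta_0\|\mu_0\|\le(1-\theta_0)V$. The last sum is therefore at most $2(1-\theta_0)V^2\le2V^2\,\mathbb E[\tau-1]$. Identity (8) now controls both terms together:

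$$\mathbb E\|\zeta\|^2\le2V^2\Big(\mathbb E\Big[\frac1{M+1}\Big]+\mathbb E[\tau-1]\Big)\le\frac{2V^2h(p)}K.\tag{17}$$

### E.2 Descent

The local iterates $\mathbf w_i^t$, with $\mathbf w_i^0=\mathbf w$, satisfy

$$\|\mathbf w_i^t-\mathbf w\|\le(1+\gamma L)\|\mathbf w_i^{t-1}-\mathbf w\|+\gamma\|\nabla F_i(\mathbf w)\|.$$

Since $(1+\gamma L)^E\le2$, it follows that $\|\mathbf w_i^t-\mathbf w\|\le2\gamma t(\|\mathbf g\|+V)$ for $t\le E$. Averaging the resulting gradient errors over $t=0,\dots,E-1$ and over the received slots gives

$$\bar{\mathbf w}_r=\mathbf w-\eta(\mathbf g+\zeta+\xi),\qquad\|\xi\|\le B:=\eta L(\|\mathbf g\|+V).$$

By smoothness,

$$\mathbb EF(\bar{\mathbf w}_r)\le F(\mathbf w)-\eta\|\mathbf g\|^2+\eta\|\mathbf g\|B+\tfrac32L\eta^2\big(\|\mathbf g\|^2+\mathbb E\|\zeta\|^2+B^2\big).$$

Using $\|\mathbf g\|B\le\|\mathbf g\|^2/4+B^2$, $\eta L\le1/8$ and (17), we obtain

$$\mathbb EF(\bar{\mathbf w}_r)\le F(\mathbf w)-\tfrac9{16}\eta\|\mathbf g\|^2+\tfrac{19}{16}\eta B^2+\frac{3\eta^2LV^2h(p)}K.$$

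Since $B^2\le\|\mathbf g\|^2/32+2\eta^2L^2V^2$, this implies

$$\mathbb EF(\bar{\mathbf w}_r)\le F(\mathbf w)-\frac\eta2\|\mathbf g\|^2+\frac{3\eta^2LV^2h(p)}K+3\eta^3L^2V^2.$$

Summing over $r$ proves (10). The stated rate follows by taking

$$\eta=\min\bigg\{\frac1{8L},\ \Big(\frac{\mathcal FK}{LV^2h(p)R}\Big)^{1/2},\ \Big(\frac{\mathcal F}{L^2V^2R}\Big)^{1/3}\bigg\}.\qquad∎$$

## Appendix F: Proof of Theorem 5

### F.1 Necessity

For a cohort $S$ of distinct clients and $i\in S$, inequality (12) gives

$$\Big(K+1-\frac{q_i}{q_{\min}}\Big)\frac{\beta_i(S)}{q_i}\le h(\beta(S)).$$

This also holds for $i\notin S$, where the left-hand side is zero. Both sides are linear in $\beta(S)$. Averaging over a distribution with mean $p$ proves (a).

### F.2 Sufficiency

Define the probability vectors

$$y_i=\frac{p_i}{q_ih(p)},\qquad y_i(S)=\frac{\beta_i(S)}{q_ih(\beta(S))}.$$

By (12) and the hypothesis of (b),

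$$y_i(S)\ge\frac1{K+1-q_i/q_{\max}}\ge y_i\quad\text{for all }i\in S.$$

Let $A_i$ be the accumulated weight of client $i$ divided by $p_i$. Let $S$ be the cohort chosen by the least-served rule, and put $A^*=\max_{i\in S}A_i$. Then

$$\sum_iA_i\big(y_i(S)-y_i\big)=\sum_i(A_i-A^*)\big(y_i(S)-y_i\big)\le0.\tag{18}$$

Indeed, inside $S$ the first factor is nonpositive and the second is nonnegative. Outside $S$ the signs are reversed.

Let $X\in\Delta$ be the realized weight vector of the round, so that $A$ increases by $\xi$ with $\xi_i=X_i/p_i$. Write $\operatorname{Var}_y$ and $\operatorname{Cov}_y$ for variance and covariance with respect to a client drawn from $y$. Conditionally on the past, (18) gives

$$\mathbb E\operatorname{Cov}_y(A,\xi)=\frac{h(\beta(S))}{h(p)}\sum_iA_i\big(y_i(S)-y_i\big)\le0.$$

Also,

$$\operatorname{Var}_y(\xi)\le\sum_i\frac{y_iX_i^2}{p_i^2}\le\frac1{h(p)\,q_{\min}\,p_{\min}}.$$

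Starting from $A=0$, after $R$ rounds we therefore have $\mathbb E\operatorname{Var}_y(A)\le R/(h(p)q_{\min}p_{\min})$.

At that time $\hat p_i=p_iA_i/R$ and $\sum_ip_iA_i=R$. Since $p_i\le h(p)q_{\max}y_i$,

$$\mathbb E\sum_i\frac{(\hat p_i-p_i)^2}{p_i}=\frac{\mathbb E\operatorname{Var}_p(A)}{R^2}\le\frac{h(p)\,q_{\max}\,\mathbb E\operatorname{Var}_y(A)}{R^2}\le\frac\rho{R\,p_{\min}}.$$

Finally, $\mathbb E\hat p$ lies in the convex hull of the finitely many vectors $\beta(S)$ and tends to $p$ as $R\to\infty$. This hull is closed, so it contains $p$, and $K$ is feasible. ∎
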